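# Complexity of Approximate Decentralized Control: Event-Driven Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized MDPs with event-driven interactions are known to be NEXP-complete to solve exactly, when the number of dependencies may grow linearly with the number of states. We show that, in the same setting, it is NEXP-hard even to tell certain success from exponentially unlikely success. For horizons written in binary, we then classify approximation on every fixed acyclic graph of dependencies. The problem is PSPACE-complete if no agent influences another along two different paths, and NEXP-complete otherwise. For one agent influencing another, the boundary thus lies between one dependency and two.

## 1 Introduction

Teams of agents often work separately, and affect one another only when one of them completes a task that another needs. The *event-driven* Dec-MDP of Becker et al. [1] describes such teams. Each agent observes its own state and collects its own reward. The agents are linked only by *dependencies*, each of which lets a one-time event alter another agent's transitions.

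General decentralized MDPs are NEXP-complete [2], and Allen and Zilberstein [3] proved that event-driven ones are too. Their theorem concerns exact optimization with many dependencies. It leaves open whether near-optimal plans are easier to find, particularly when interactions are few. Rabinovich et al. [4] used multi-prover protocols to show that approximation is hard for general decentralized models, but did not restrict the interactions to events. Witwicki and Durfee [5, 6] gave algorithms and upper bounds that exploit weak coupling.

We consider rewards that total at most 1 per agent, so that gaps cannot be created by rescaling, and prove three results.

- **Short horizons.** With two agents, $s$ local states, and at most $s$ steps and dependencies, it is NEXP-complete to distinguish value 1 from value at most $2^{-s^{1-\varepsilon}}$ (Theorem 6). This strengthens the theorem of [3] in its own setting.
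- **Two dependencies.** With a binary horizon and two dependencies in the same direction, it is NEXP-hard to distinguish value at least $1-\varepsilon$ from value at most $\frac12+\varepsilon$ (Theorem 5).
- **A dichotomy.** With a binary horizon, approximation on any fixed nonempty acyclic dependency graph is either PSPACE-complete or NEXP-complete (Theorem 3). One dependency falls in the first case, so the number two is optimal unless PSPACE = NEXP.

## 2 Basic definitions

We use the model of [1, 3], without the optional state component shared by all agents. Omitting it strengthens our lower bounds, and is an assumption of our upper bounds.

**Definition 1** (Event-Driven Dec-MDP). A model has agents $\alpha_1,\dots,\alpha_n$, steps $0,\dots,T-1$, and the following components, given as tables with rational entries.

- Agent $\alpha_j$ has finite sets $S_j$ of states and $A_j$ of actions, an initial state, rewards $R_j(s,a)$, and transition probabilities $P_j(s'\mid s,a,b)$ for $b\in\{0,1\}$.
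- A *dependency* $e$ has a source agent and a different target agent. It consists of an *event* $E_e$, which is a set of transitions $(s,a,s')$ of the source, and a set $D_e$ of state-action pairs of the target. The sets $D_e$ of any one target are disjoint.

An agent *polls* $e$ when its state-action pair is in $D_e$. Its indicator $b$ is 1 if it polls a dependency whose event occurred at an earlier step, and 0 otherwise. We call the poll *positive* or *negative* accordingly. Given their indicators, the agents move independently, and each observes its own indicator and new state.

A *local path* starts at an agent's initial state and uses transitions that have positive probability for some $b$. Events are *proper*: a local path contains at most one transition from each $E_e$.

**Definition 2** (Policies and Value). A local policy maps an agent's history of states, actions and indicators to an action. The *value* $V$ is the largest expected sum of all rewards over joint policies. Private randomization cannot increase it, since the best random choices can be fixed.

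**Definition 3** (Normalized Models). A model is *normalized* if all rewards lie in $[0,1]$, and no local path of at most $T$ steps earns more than 1. In a *success model*, the only reward is a single unit that one agent receives when it *accepts*. Then $V$ is the optimal probability of acceptance.

## 3 NEXP-completeness of the exact problem

We first recall the result to be strengthened.

**Theorem 1** (Allen and Zilberstein [3, Theorem 5]). *Deciding whether a finite-horizon event-driven Dec-MDP attains a given value is NEXP-complete. Hardness holds with two agents and a number of dependencies linear in the number of states.*

Their proof adapts the TILING reduction of [2], in which agents are questioned about cells of an exponentially large board. In such reductions a single faulty pair of cells is rarely examined, so normalizing the rewards leaves no useful gap.

The upper bound taken from [2] assumes a polynomially bounded horizon. We also need it for binary horizons, where it follows from the dependency-history idea of [1].

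**Theorem 2** (Upper Bound). *Deciding whether $V\ge\theta$ is in NEXP, even with $T$ in binary.*

*Proof.* The *summary* of a local history records the current step and state, the times of the agent's own events, and the last negative and first positive poll of each incoming dependency.

Fix all policies except that of $\alpha_j$. The probability of a joint history is a product of one factor per agent, times the condition that all polls agree with all event times. This condition depends on $\alpha_j$'s history only through its summary. The same is therefore true of the conditional law of the other agents' histories.

Thus $\alpha_j$ faces an MDP on summaries, and has a deterministic best response that depends only on its summary. Replacing the policies of an optimal team one at a time gives an optimal joint policy of this form. There are exponentially many tuples of summaries, and they form a Markov chain. We guess the policy and evaluate this chain exactly in exponential time. □

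## 4 Dependency graphs and independence

**Definition 4** (Dependency Graph). The *dependency graph* has a vertex for each agent, and an edge from source to target for each dependency. An acyclic graph is a *multitree* if there is at most one directed path from any vertex to any other. Parallel edges count as different paths.

**Definition 5** (Approximation). An instance of APPROX$(G)$ is a normalized model with dependency graph $G$ and $T$ in binary, a rational $\theta$, and an integer $1/\varepsilon$ in unary. The task is to distinguish $V\ge\theta+\varepsilon$ from $V\le\theta$.

**Theorem 3** (Dichotomy). *Let $G$ be a fixed acyclic directed multigraph with at least one edge. Then APPROX$(G)$ is PSPACE-complete if $G$ is a multitree, and NEXP-complete otherwise. In both cases, hardness holds for a constant $\varepsilon$.*

Membership in NEXP follows from Theorem 2. We prove the other upper bound next, and the lower bounds in Section 5.

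### 4.1 Multitrees lead to reduced complexity

Let $\tau_e=t+1$ if the event of $e$ occurs at step $t$, and $\tau_e=\infty$ if it never occurs. A poll at step $t$ is positive exactly when $\tau_e\le t$.

Give each agent an independent random seed for its transitions and policy. In an acyclic graph, $\tau_e$ depends only on the seeds of its source and that source's ancestors. In a multitree, these sets of agents are disjoint for different edges entering $\alpha_j$, and none contains $\alpha_j$. So each agent behaves as if run alone against *independent* incoming times.

We describe those times by their distributions, in the spirit of influence abstraction [5]. Fix a positive integer $M$. A *profile* is an integer sequence
$$0=N_e(0)\le N_e(1)\le\dots\le N_e(T)\le M,$$
representing the law $\Pr[\tau_e\le t]=N_e(t)/M$.

Against independent times with these laws, an agent keeps a *mark* $u_e$ for each incoming dependency. The mark starts at 0. It becomes $N_e(t)$ after a negative poll at step $t$, and $\star$ after a positive poll. Given the local history, a poll at step $t$ is positive with probability
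$$h=\frac{N_e(t)-u_e}{M-u_e},\tag{1}$$
where we set $h=1$ if $u_e$ is $\star$ or $M$. There may be exponentially many marks. We merge them by a variant of exponential histograms [7].

**Lemma 1** (Rounding). *Let $0<\delta<1$ and $B=\lceil2/\delta\rceil$. For $0\le N\le M$, put*
$$K(N)=\{u\in\{0,\dots,N\}:\ 2^\ell\mid u\ \text{ and }\ N-u\le B2^\ell\ \text{ for some }\ell\ge0\}.$$
*For $u\le N$, let $\mathrm{up}_N(u)$ be the least element of $K(N)$ that is at least $u$. Then:*

1. $|K(N)|\le(B+1)(\lceil\log_2M\rceil+1)$;
2. $\mathrm{up}_N(u)-u\le\delta(N-u)$;
3. $\mathrm{up}_{N'}(\mathrm{up}_N(u))=\mathrm{up}_{N'}(u)$ *whenever* $N'\ge N$.

*Proof.* Each $\ell$ contributes at most $B+1$ elements, and values $\ell>\lceil\log_2M\rceil$ add nothing. This gives the first claim.

For the second, take the least $\ell$ with $N-u\le B2^\ell$. If $\ell=0$, then $u\in K(N)$. Otherwise $2^\ell<\delta(N-u)$, and the first multiple of $2^\ell$ from $u$ onward lies in $K(N)$.

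The third claim follows from $K(N')\cap[0,N]\subseteq K(N)$. □

An agent's *compressed process* replaces each numerical mark $u_e$ by $\mathrm{up}_{N_e(t)}(u_e)$ at the start of step $t$, and then uses (1). It is an MDP whose state $\omega$ consists of the local state and the marks. Its transitions at step $t$ depend on the profiles only through $N_e(t)$ and $N_e(t+1)$. All distances between laws below are in total variation.

**Lemma 2** (Propagation). *Fix a multitree, a possibly randomized joint policy, and a profile for each dependency. Suppose each profile is within $\delta$ of the law of $\tau_e$ in the compressed process of its source. Then the true expected reward is within $2n^2\delta$ of the sum of the expected rewards of the compressed processes.*

*Proof.* First compare an agent's compressed process with its process against independent times drawn from the profiles. Couple them until their histories differ. Up to that point, by Lemma 1(3), a compressed mark is $u'=\mathrm{up}_{N_e(t)}(u)$, where $u$ is the uncompressed mark. By Lemma 1(2), the corresponding probabilities in (1) satisfy
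$$(1-\delta)h\le h'\le h.$$
The chance that the histories first differ at a poll of $e$ at step $t$ is therefore at most $\delta$ times the uncompressed probability that the first positive poll of $e$ occurs at $t$. These probabilities sum to at most 1. So compression costs at most $\delta$ per incoming dependency, whatever the horizon.

Let $\Delta_j$ be the distance between the true and compressed laws of $\alpha_j$'s history. Its true incoming times are independent, and one arriving from $\alpha_i$ is within $\Delta_i+\delta$ of its profile. Hence
$$\Delta_j\le\sum_{e:\,i\to j}(\Delta_i+2\delta).$$
By induction, $\Delta_j$ is at most $2\delta$ times the number of nonempty paths ending at $\alpha_j$, which is less than $n$. Each agent's total reward lies in $[0,1]$, so the lemma follows. □

**Theorem 4.** *For a multitree $G$, APPROX$(G)$ is in PSPACE.*

*Proof.* Put $\delta=\varepsilon/(8n^2)$, $\beta=\delta/(T(T+1))$ and $M=\lceil2/\beta\rceil$. By Lemma 1(1), each compressed process has polynomially many states at each step. Polynomially many bits per entry therefore suffice to round down a distribution on its state-action pairs with $\ell_1$ error at most $\beta/2$.

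For $t=0,\dots,T-1$, a nondeterministic algorithm guesses the next profile values $N_e(t+1)$. For each agent it also guesses a vector $x_{j,t}$ on pairs $(\omega,a)$, with entries in $[0,1]$ of that precision. It checks the following.

1. The state marginal of $x_{j,t}$ is within $\beta$, in $\ell_1$, of the image of $x_{j,t-1}$ under the compressed transitions. At $t=0$, it is within $\beta$ of the initial point mass.
2. For each $e$ leaving $\alpha_j$, the mass that $x_{j,t}$ sends through transitions in $E_e$ is within $\beta$ of $(N_e(t+1)-N_e(t))/M$.

It accepts if all checks pass and
$$\sum_{j,t}\langle x_{j,t},R_j\rangle\ge\theta+\varepsilon/2.$$
Only two consecutive steps and a running sum are stored, so the space is polynomial.

Suppose $V\ge\theta+\varepsilon$, and take an optimal policy. In topological order, run each agent in its compressed process, and define its outgoing profiles by $N_e(t)=\lfloor M\Pr[\tau_e\le t]\rfloor$. Let $x_{j,t}$ be the rounded state-action distributions. Both checks pass. Each profile is within $T/M\le\delta$ of the law it rounds, so Lemma 2 applies. The sum is at least $V-2n^2\delta-n\delta$, and the algorithm accepts.

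Conversely, take an accepting computation. Let $\alpha_j$ compute its compressed state $\omega$ from its history and the guessed profiles. At step $t$, let it choose actions in proportion to $x_{j,t}(\omega,\cdot)$, or arbitrarily if that row is zero. Let $\hat x_{j,t}$ be the resulting state-action distribution in the compressed process.

The distance $\|\hat x_{j,t}-x_{j,t}\|_1$ equals the distance between their state marginals. By check 1 and induction, it is at most $(t+1)\beta$. By check 2, each profile is then within $T(T+1)\beta=\delta$ of the compressed law of its event time. Lemma 2 gives
$$V\ge\theta+\varepsilon/2-nT^2\beta-2n^2\delta>\theta.$$
Savitch's theorem removes the nondeterminism. □

## 5 Hardness of approximation

Our reductions make the local models check a proof supplied by the policies. Small-space verifiers with several provers were studied by Feige and Shamir [8]. The further difficulty here is that our verifier is split between the agents. Each half is visible to its own agent, and the halves are joined by only one or two events.

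### 5.1 Proof systems and signals

A *test* reads $q$ specified bits of a string, and then passes or fails. We use four known results.

**Fact 1** (PCPs for NEXP [9, 10]; see [11, Chapter 11]). For each $\Lambda\in\mathrm{NEXP}$ there is a constant $q$ such that each input $\xi$ determines $2^m$ tests on a string of length $2^m$, where $m=\mathrm{poly}(|\xi|)$. The positions and verdict of a test are computable in polynomial time. If $\xi\in\Lambda$, some string passes every test. Otherwise no string passes more than half.

**Fact 2** (PCPs of Proximity [12, 13]). For each $\eta>0$ there is a constant $q$ and a polynomial-time map from a circuit to a list of tests on its input $w$ together with a proof string. If the circuit accepts $w$, some proof passes every test. If $w$ differs from every accepted input in at least a quarter of its positions, no proof passes more than an $\eta$ fraction.

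Tests give a two-player game in a standard way [14]. The left player receives a tuple $r$ of $\kappa$ independent uniform tests. It answers with $a\in\Sigma=\{0,1\}^{q\kappa}$, which is *valid* if it passes them all. A uniform index $i\in I=\{1,\dots,q\}^\kappa$ selects one position from each test. The right player receives only the tuple $v(r,i)$ of these positions. The players win if $a$ is valid and the right player's answer equals the selected bits $a[i]$.

**Fact 3** (Parallel Repetition [15]). For all $q$ and $\eta>0$ there is a constant $\kappa$ with the following property. If some string passes all tests, the players can always win. If no string passes more than half, they win with probability at most $\eta$. (For $\kappa=1$ the latter bound is $1-1/(2q)$, and Raz's theorem then applies.)

**Fact 4** (Random Debates [16]). For each $\Lambda\in\mathrm{PSPACE}$ there are constants $q$ and $\sigma<1$, and a polynomial-time map from $\xi$ to a list of tests on bits $w_1,r_1,\dots,w_m,r_m$. The $r_j$ are independent fair coins, and a player chooses $w_j$ after seeing $r_1,\dots,r_{j-1}$. If $\xi\in\Lambda$, some strategy always passes every test. Otherwise every strategy passes an expected fraction at most $\sigma$.

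A local model cannot store an exponentially long waiting time, but it can store a residue. Combining Fact 2 with prime fingerprints [17] lets it check statements about the whole number.

**Lemma 3** (Fingerprint Tests). *Fix $\eta>0$. Given $Z\ge2$ in binary and a circuit deciding a set $\mathcal R\subseteq\{0,\dots,Z-1\}$, we can build a list of tests in polynomial time. Test $\rho$ reads a constant number of fixed positions of a proof string. Its verdict depends only on these bits and on $z\bmod M_\rho$, where $M_\rho$ is polynomially bounded. For $z\in\mathcal R$, some proof passes every test. For any other $z<Z$, no proof passes more than an $\eta$ fraction.*

*Proof.* Let $\ell=\lceil\log_2Z\rceil$, and take the first $2\ell$ primes. Write all residues with the same number of bits, which is $O(\log\ell)$. The word $w(z)$ has one bit for each prime $p$ and each bit vector $h$ of that length: the inner product, modulo 2, of $h$ with $z\bmod p$.

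Distinct numbers below $Z$ agree modulo fewer than $\ell$ primes. Their words therefore differ in at least a quarter of the positions. By Chinese remaindering, a polynomial-size circuit recognizes $\{w(z):z\in\mathcal R\}$. Apply Fact 2 to it, and let $M_\rho$ be the product of the primes whose bits test $\rho$ reads. □

**Programs.** We describe a local model as a program whose registers take polynomially many joint values. The program *draws* random values through its transitions, and the agent *chooses* values through its actions. The agent sees and remembers everything its own program does. Agent $\alpha_1$ is the *sender*, and $\alpha_2$ is the *receiver*, which alone may accept.

**Signals.** Time is divided into *rounds* $0,1,\dots$ of equal polynomial length, and both programs count steps within a round. The sender makes its draws and choices in an opening phase. For each dependency, the round then has one *slot* for each of polynomially many messages. Spare steps between and after the slots allow for the receiver's choices and reward.

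The sender *signals* a message by performing the event just before the message's slot. It then leaves that phase of its program for good, so the event is proper. A receiver that polls every slot learns both the round and the message.

**Answers.** When messages contain a question $u$ and a claim, we group the slots by $u$. The receiver chooses an *answer* just before each group, and its program keeps only the latest one. When the signal arrives, the program compares that answer with the claim. All earlier polls of the dependency were negative. Under a deterministic policy, the answers therefore form a table, indexed by round and question, that cannot depend on the claim.

### 5.2 Two-dependency models are NEXP-hard to approximate

**Theorem 5.** *Fix $k\ge1$ and $\varepsilon>0$. Consider two-agent success models with a binary horizon and $2k$ dependencies, all from $\alpha_1$ to $\alpha_2$. It is NEXP-hard to distinguish $V\ge1-\varepsilon$ from $V\le2^{-k}+\varepsilon$.*

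The time of the first event will be a random left question, and the time of the second should be the matching right question. The receiver secretly does one of two things. It either ignores the first event and acts as the right player, or observes it and checks that the two times match.

*Proof.* Fix $\Lambda\in\mathrm{NEXP}$, an input $\xi$, and a small constant $\eta$. Facts 1 and 3 give an *outer game* with soundness $\eta$. By padding, its left question $r$ is uniform on $\{0,\dots,N-1\}$, and its right questions $v(r,i)$ lie in the same range. Here $N=2^{\mathrm{poly}(|\xi|)}$, and $k\exp(-N/2)\le\varepsilon$.

Number the pairs in $\Sigma\times I$ by $c(a,i)\in\{0,\dots,C-1\}$, where $C$ is constant. The horizon is $H=k(N^2+N)$ rounds. For $x,y<H$, encode $(x,y,a,i)$ as
$$z=x+Hy+H^2c(a,i).$$
Let $\mathcal R$ consist of the codes for which
$$a\text{ is valid for }r=x\bmod N,\qquad y=N^2+v(r,i).$$

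Apply Lemma 3 to $\mathcal R$ with error $1/2$, and then Fact 3 with error $\eta/C$. For each $z$ this gives an *inner game*, with left question $\rho$, answer $a'$, index $i'$ and right question $u(\rho,i')$. There are polynomially many questions, and they do not depend on $z$. Validity of $a'$ depends on $z$ only modulo a polynomially bounded number $M_\rho$, the product of the moduli of the tests in $\rho$. The game has value 1 if $z\in\mathcal R$, and at most $\eta/C$ otherwise.

We first build one copy of the model, with dependencies $e_1$ and $e_2$. The sender proceeds as follows.

1. It draws $\rho$, and from then on counts rounds modulo $M_\rho$.
2. In each round it stops waiting with probability $1/(2N)$. In the stopping round $x$, it records $x\bmod M_\rho$. The agent chooses $a$, the program draws $i$, and $(a,i)$ is signalled on $e_1$.
3. The agent chooses a later round $y$, and in that round chooses $a'$. The program draws $i'$ and computes $z\bmod M_\rho$. If $a'$ is valid, it signals $(u(\rho,i'),\,a'[i'],\,a[i])$ on $e_2$. Otherwise it halts.

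The receiver draws one of two modes, each with probability $1/2$.

- *Blind.* It never polls $e_1$. At the start of each round it chooses an answer for the outer game, and it polls every slot of $e_2$. It accepts if a signal arrives whose last component equals that round's answer.
- *Listening.* It reads the signal on $e_1$, and then chooses one later round to *open*. It polls $e_2$ only in that round, rejecting if the event has occurred before the round starts. It answers each question $u$ before that question's slots. It accepts if a signal arrives in this round whose second component equals its answer.

Both programs have polynomial size.

*Completeness.* Let $\xi\in\Lambda$. Except with probability $\exp(-N/2)$, we have $x<N^2$. The sender chooses $a$ by the winning outer strategy, and takes $y=N^2+v(r,i)$, so that $z\in\mathcal R$. It then plays a fixed winning inner strategy for $z$.

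The blind receiver gives the winning answer to $v$ in round $N^2+v$. The listening receiver knows $(x,a,i)$, and hence $y$ and $z$. It opens round $y$ and plays the matching inner strategy. Both modes accept.

*Soundness.* We use a property of a geometric variable with parameter $\lambda$. Modulo $U$, the ratio between the probabilities of any two residues is at least $(1-\lambda)^U\ge1-\lambda U$. So if $\lambda U\le1/2$,
$$\frac{1-\lambda U}{U}\le\Pr[\text{any given residue}]\le\frac2U.\tag{2}$$

Let $\xi\notin\Lambda$, and fix deterministic policies for any horizon of at most $H$ rounds. Call the sender's run *honest* if it chooses $y$ within the horizon and $z\in\mathcal R$. This run is independent of the receiver's mode.

The blind receiver's answers form a table $F(y)$. Let $p(r)$ be the maximum, over $a$ valid for $r$, of
$$\Pr_i\big[a[i]=F(N^2+v(r,i))\big],$$
where an empty maximum is 0. By outer soundness, $p$ has average at most $\eta$. The sender chooses $a$ before $i$ is drawn. Given $\rho$ and $x$, an honest accepted run therefore has probability at most $p(x\bmod N)$. By (2),
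$$\Pr[\text{honest and accepted}\mid\text{blind}]\le2\eta.\tag{3}$$

For each $(x,a,i)$, the listening receiver's policy fixes the round $y^*$ that it opens, and its table $F'(u)$ in that round. Let $z^*$ encode $(x,y^*,a,i)$. If no round is opened, or if $z^*\in\mathcal R$, put $p_{x,a,i}(\rho)=0$. Otherwise let $p_{x,a,i}(\rho)$ be the maximum, over $a'$ valid for $\rho$ and $z^*$, of
$$\Pr_{i'}\big[a'[i']=F'(u(\rho,i'))\big].$$
Inner soundness gives $\mathbb E_\rho\,p_{x,a,i}(\rho)\le\eta/C$ for each fixed $(x,a,i)$.

Acceptance forces $y=y^*$. Given everything before the draw of $i'$, a dishonest accepted run thus has probability at most $p_{x,a,i}(\rho)$. The sender's choice of $a$ may depend on $\rho$, so we bound this by the sum over all $C$ pairs $(a,i)$. Since $x$ is independent of $\rho$,
$$\Pr[\text{dishonest and accepted}\mid\text{listening}]\le\eta.\tag{4}$$

By (3) and (4), the acceptance probability is at most
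$$\tfrac12\big(\Pr[\text{dishonest}]+2\eta\big)+\tfrac12\big(\Pr[\text{honest}]+\eta\big)=\tfrac12+\tfrac32\eta.$$

*Repetition.* Run $k$ copies in sequence, with fresh dependencies and draws, and pay the reward only if all accept. After an accepted copy, both programs know that the current round held its second signal. Both start the next copy in the following round, which they number 0.

Conditioned on the joint history so far, the continuation policies are policies for a fresh copy with at most $H$ rounds. So if $\xi\notin\Lambda$, then $V\le(\frac12+\frac32\eta)^k$, which is at most $2^{-k}+\varepsilon$ for small $\eta$. If $\xi\in\Lambda$, all copies finish in time and accept with probability at least $1-k\exp(-N/2)$. □

**Corollary 1.** *If $G$ is acyclic and not a multitree, then APPROX$(G)$ is NEXP-hard for a constant $\varepsilon$.*

*Proof.* Take two different paths with the same endpoints. From the first place where they separate to the next place where they meet, they are internally disjoint. Put the sender and receiver at these two vertices, and route $e_1$ and $e_2$ along the two paths.

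Each internal agent has one action and no reward. It polls at every step, and its transition on the first positive poll is its outgoing event. A path with $\ell$ internal agents delays a signal by exactly $\ell$ steps. We add idle steps after the opening phase of each round, and let the sender act $\ell$ steps early. All other edges get empty sets $E_e$ and $D_e$. Theorem 5 applies with $k=1$. □

#### 5.2.1 A special, short-horizon case

If the number of dependencies may grow, as in Theorem 1, then waiting is unnecessary and the gap becomes exponential.

**Theorem 6.** *Fix $0<\varepsilon<1$. Consider two-agent success models with $s=|S_1|+|S_2|$, horizon at most $s$, and at most $s$ dependencies, all from $\alpha_1$ to $\alpha_2$. It is NEXP-complete to distinguish $V=1$ from $V\le2^{-s^{1-\varepsilon}}$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, we modify the previous construction. Put $z=x+Ny+N^2c(a,i)$ for $x,y<N$. Let $\mathcal R$ require that $a$ be valid for $x$ and that $y=v(x,i)$.

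Each transmitted bit now has its own step and its own dependency, whose event occurs exactly when the bit is 1. After drawing $\rho$, the sender transmits, in order:

1. the bits of $x$, drawn by fair coins;
2. the pair $(a,i)$, with $a$ chosen before $i$ is drawn;
3. the bits of $y$, chosen by the agent;
4. $u(\rho,i')$, $a'[i']$, $a[i]$, and a bit stating whether $a'$ is valid, with $a'$ chosen before $i'$ is drawn.

Its program accumulates $z\bmod M_\rho$ as the bits pass, without storing $x$ or $y$.

The blind receiver polls only $y$, then chooses an answer, and then polls $a[i]$ to compare. The listening receiver polls $x$, $a$ and $i$. It announces each bit of $y$ before polling that bit, and rejects on a mismatch. It then polls $u$ and chooses an answer. It accepts if the answer matches $a'[i']$ and the validity bit is 1.

Completeness is now perfect. The blind answer is again a function of $y$ alone. For each $(x,a,i)$, exactly one string $y^*$ agrees with all the listening receiver's announcements. The proofs of (3) and (4) therefore apply unchanged, and $\eta=1/9$ gives soundness $2/3$.

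Repeat the model $k$ times on a fixed schedule, so that the soundness is $(2/3)^k$. We have $s\le kp$ for some $p=\mathrm{poly}(|\xi|)$. States include the step number, so the horizon and the number of dependencies are at most $s$. Taking a polynomially bounded $k\ge(2p)^{1/\varepsilon}$ gives
$$(2/3)^k\le2^{-k/2}\le2^{-s^{1-\varepsilon}}.\qquad\square$$

#### 5.2.2 Discussion of the results

Neither theorem uses penalties, large rewards, or feedback from receiver to sender.

Theorem 6 also carries over, with the same gap, to the state-dependent-action model of [3, Theorem 7] with history-dependent policies. The sender holds each bit in its state for one step. The receiver polls by entering a state whose only available action is named by that bit. Its action sets elsewhere do not depend on the sender, so it receives exactly the same information as before.

### 5.3 One-dependency models are PSPACE-hard to approximate

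**Theorem 7.** *There is a constant $\gamma>0$ such that, for two-agent success models with one dependency and a binary horizon, it is PSPACE-hard to distinguish $V\ge1-\gamma/2$ from $V\le1-\gamma$.*

*Proof.* Apply Fact 4 to a PSPACE-complete language $\Lambda$. Put $\eta=(1-\sigma)/(4q)$, and let $q'$ be the number of bits read in Lemma 3 for this error. Define
$$J=q(q'+1),\qquad\gamma=2^{-J-1}(1-\sigma),\qquad Q=\lceil2(4m+1)/\gamma\rceil.$$

*Coins from waiting times.* Let $W_j=Q^{2(m-j)+1}$, and let the horizon be $H=2Q^2W_1$ rounds. Put $t_0=0$ and $t_j=t_{j-1}+g_j$. The waits $g_j\ge1$ are independent and geometric, with means $QW_j$. Define the $j$th coin by
$$r_j=\lfloor t_j/W_j\rfloor\bmod2.$$
By (2), given the earlier waits, each value of $r_j$ has probability within $1/Q$ of $1/2$.

The remaining wait $t_m-t_j$ is independent of $t_j$, and has mean at most $2W_j/Q$. Each residue of $t_j$ modulo $W_j$ has probability at most $2/W_j$. So $\lfloor t_m/W_j\rfloor\ne\lfloor t_j/W_j\rfloor$ with probability at most $4/Q$. Markov's inequality also gives $\Pr[t_m\ge H]\le1/Q$. Except with probability $(4m+1)/Q\le\gamma/2$, therefore, the waits end in time and every $r_j$ can be read from each of $t_j,\dots,t_m$.

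*A checker.* Apply Lemma 3 to the set of numbers $t+H(2j+b)$ with $t<H$, $1\le j\le m$ and $b=\lfloor t/W_j\rfloor\bmod2$. A *table* gives, for each round $t$ and each $j$, two bits $w_j(t)$ and $r_j(t)$ and a proof string $\Pi_j(t)$.

The checker draws a debate test and a fingerprint test $\rho$. It then runs through the waits, counting rounds modulo $M_\rho$.

- If the debate test needs $w_j$, the checker reads $w_j(t_{j-1})$ in round $t_{j-1}$.
- If it needs $r_j$, the checker reads $b=r_j(t_j)$ in round $t_j$. It also applies $\rho$ to $\Pi_j(t_j)$, for the number $t_j+H(2j+b)$.

The checker approves in round $t_m$ if $t_m<H$, all its fingerprint tests pass, and the debate test passes on the bits read. It has polynomially many states, and reads at most $J$ bits.

Suppose $\xi\in\Lambda$. Set $r_j(t)=\lfloor t/W_j\rfloor\bmod2$, and supply correct proofs. Let $w_j(t)$ be the winning move after $r_1(t),\dots,r_{j-1}(t)$. The checker approves with probability at least $1-\gamma/2$.

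Suppose $\xi\notin\Lambda$, and fix any table, extended arbitrarily beyond the horizon. The move $w_j(t_{j-1})$ is determined before $g_j$ is drawn. By backward induction, each biased coin raises the value of the debate by at most $1/Q$. The debate test therefore passes on these moves and the true coins with probability at most $\sigma+m/Q$.

Since $\rho$ is independent of the waits and of the debate test, each falsely reported coin survives with probability at most $\eta$. The checker thus approves with probability at most
$$\sigma+m/Q+q\eta\le(1+\sigma)/2.\tag{5}$$

*The model.* The sender runs the checker, with the agent choosing a claimed value for each bit read. After each claim, the program draws a fair coin. On heads, it signals the position and the claim, and halts. If no heads occurs and the checker approves, it signals a special message *pass*. None of this affects the waits.

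In every round the receiver answers each table position and polls every slot. It accepts *pass*, or a claim that equals its answer. Its deterministic policies are exactly tables.

If $\xi\in\Lambda$, truthful claims about the table above give $V\ge1-\gamma/2$.

If $\xi\notin\Lambda$, fix both policies. Condition on tests and waits for which the checker does not approve the receiver's table. Consider the claims made within the horizon when every coin is tails. If one is false, then with probability at least $2^{-J}$ the first false claim is signalled, and rejected. If none is false, then with probability at least $2^{-J}$ every coin is tails, and nothing is signalled. By (5),
$$V\le1-2^{-J}(1-\sigma)/2=1-\gamma.\qquad\square$$

This model can be placed on any edge of $G$, with the other dependencies empty. Theorems 2, 4 and 7 and Corollary 1 together prove Theorem 3.

#### 5.3.1 Discussion of the result

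With one event, the receiver supplies a table that the sender can check once. A second route of influence gives the receiver two correlated signals, and lets it ignore one without the sender's knowledge. Lemma 2 relies on the absence of such correlation, and Theorem 5 shows that a single occurrence of it gives NEXP-hardness.

## 6 Conclusions

Event-driven planning remains NEXP-hard when exact optimization is relaxed to very coarse approximation. With long horizons, two dependencies already rule out every approximation ratio below 2 in polynomial space, unless PSPACE = NEXP. On fixed acyclic graphs, the complexity is decided by whether some agent influences another along two paths.

Our classification does not cover graphs with directed cycles, such as two agents with one dependency in each direction. The polynomial-space algorithm also assumes that the agents share no random state component. Finally, we do not know whether the ratio $2^k$ in Theorem 5 is the best possible for $2k$ dependencies.
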